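# Self-Generated Public Randomness and the Limits of the Mean-Field Approximation of Constrained MARL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained mean-field control (CMFC) approximates the reward–cost trade-off of $N$ cooperative agents with error $O(N^{-1/2}/(1-\rho))$ when $\rho<1$. Here $\rho$ is the discount factor times a constant that grows with the Lipschitz constant $L$ of the policies. We determine how far this guarantee can be pushed. As $L$ drives $\rho$ to $1$, the factor $1/(1-\rho)$ can be replaced by $\sqrt{\log(1/(1-\rho))}$, and by nothing of smaller order. At $\rho=1$ the worst-case error is $\Theta(\sqrt{\log\log N/N})$, and beyond it the rate degrades polynomially. The error vanishes for every model if and only if $L\le N^{o(1)}$. For larger $L$, under a non-degeneracy condition, we identify the true limit: it is CMFC with a public coin revealed at a time determined by $L$. These effects are absent without the constraint. They arise because a finite population can amplify its own sampling noise into a shared lottery.

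## 1 Introduction

Suppose that a utility manages many heating systems and must keep its expected emissions under a cap. Converting most of them to one technology is profitable but exceeds the cap. Converting most of them to another saves emissions at a loss, and an even split brings neither benefit. A good policy is then a lottery: toss one coin and convert everyone accordingly. Private coins cannot imitate this policy, because in a large population they simply produce a split.

Problems of this kind are modeled by cooperative constrained multi-agent reinforcement learning (CMARL). Mondal, Aggarwal and Ukkusuri (2024), henceforth MAU, compare CMARL with its deterministic infinite-population version, CMFC. They require policies to be $L$-Lipschitz in the state distribution, and they assume

$$\rho:=\gamma S<1,\qquad S:=1+2L_P+L(1+L_P),$$

where $\gamma$ is the discount factor and $L_P$ is the Lipschitz constant of the transition law. (They write $L_Q$ and $S_P$ for $L$ and $S$.) We call $L$ the *gain*.

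Without a constraint, the restriction on the gain is only a convenience. The optimal values then differ by $O(N^{-1/2})$ whenever $\gamma(1+2L_P)<1$, whatever the gain. We show that with a constraint the restriction is essential. All agents observe the same $N^{-1/2}$ fluctuation of the state distribution, and feedback can enlarge it into the public coin that the utility needs. An infinite population has no such fluctuation.

### 1.1 Our Contribution

Let $\Delta_N$ be the distance between the reward–cost frontiers of CMARL and CMFC, defined in Section 3. For state and action spaces of fixed size (at least six and four), and for $\gamma(1+2L_P)<1$, we obtain the following.

| Gain | Worst-case order of $\Delta_N$ | Result |
|---|---|---|
| $\rho<1$ and $\log N\ge \frac1{1-\rho}$ | $\sqrt{(1+\log\frac1{1-\rho})/N}$ | Theorem 1 |
| $\rho=1$ | $\sqrt{\log\log N/N}$ | Theorem 1 |
| $\rho>1$, fixed | $N^{-\log(1/\gamma)/(2\log S)}$ | Theorem 2 |
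| $L=N^a$, $a>0$ | constant | Theorem 3 |

Each rate has matching upper and lower bounds. The upper bound of Theorem 1 cannot be obtained by evaluating one policy in both systems, since that comparison does lose the factor $1/(1-\rho)$. We instead splice a bounded number of pieces of $N$-agent trajectories into one mean-field trajectory. The lower bound uses a rare fluctuation that the finite population receives for free and the mean-field planner has to pay for.

Theorem 3 identifies the limit that replaces CMFC at high gain. For unrestricted shared policies it can lie strictly between CMFC and its convex relaxation.

### 1.2 Related Works

**MFC-based Approximation of MARL:** Unconstrained rates were proved by Gu et al. (2021) and Motte and Pham (2022). The latter obtain an exponent of the same form as in Theorem 2, governed by the dynamics rather than the policy. Our step of reading a random open-loop control off an $N$-agent trajectory is taken from Gast, Gaujal and Le Boudec (2012).

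**Constrained MARL:** MAU is the closest work, and we use its model and its Lipschitz estimates. Independent randomization is known to destroy convexity and strong duality in constrained teams (Alatur et al., 2023; Khan and Subramanian, 2025). Our question is how much convexity a large population recovers without an external coin.

**Endogenous Common Noise:** Lacker (2020) shows that limits of closed-loop Nash equilibria can be random without any common noise, through small noise at a point of non-uniqueness. Our amplifier is a discrete, quantitative relative of that mechanism.

**Removing Randomization:** Replacing a public lottery by alternation over time is classical in repeated games (Fudenberg and Maskin, 1991). Here each alternation has a price, so we bound their number with a theorem of Stromquist and Woodall (1985).

## 2 Model for Cooperative CMARL

There are $N$ agents with finite state and action spaces $\mathcal X$ and $\mathcal U$. Put $d=|\mathcal X|+|\mathcal U|$. At time $t$ the joint state is $\boldsymbol x_t=(x_t^i)_i$, and the empirical state and action distributions are $\mu_t^N$ and $\nu_t^N$. The initial state $\boldsymbol x_0$ is given.

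A *policy* $\pi$ is a sequence of rules $\pi_t:\mathcal X\times\mathcal P(\mathcal X)\to\mathcal P(\mathcal U)$. The agents draw $u_t^i\sim\pi_t(x_t^i,\mu_t^N)$ independently. They then draw $x_{t+1}^i\sim P(x_t^i,u_t^i,\mu_t^N,\nu_t^N)$ independently. With $g=(r,c)$ the reward–cost pair and $0<\gamma<1$, set

$$V_N(\pi)=(V_N^R,V_N^C)(\pi)=\mathbb E\sum_{t\ge0}\frac{\gamma^t}{N}\sum_{i=1}^N g(x_t^i,u_t^i,\mu_t^N,\nu_t^N).$$

The set of these pairs over admissible policies is $\mathcal A_N$. The value at budget $\zeta$ is

$$V_N^*(\zeta)=\sup\{V_N^R(\pi):V_N^C(\pi)\le\zeta\},\tag{CMARL}$$

with $\sup\emptyset=-\infty$.

We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the maximum norm on $\mathbb R^2$, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Also, $a_\pm=\max\{\pm a,0\}$.

## 3 Model for Constrained Mean-Field Control (CMFC)

For $m\in\mathcal P(\mathcal X\times\mathcal U)$ with marginals $\mu,\nu$, let $\bar g(m)$ and $\bar P(m)$ be the $m$-averages of $g(x,u,\mu,\nu)$ and $P(x,u,\mu,\nu)$. Write $(\mu\otimes\pi_t)(x,u)=\mu(x)\pi_t(x,\mu)(u)$. Starting from $\mu_0=\mu_0^N$, a policy generates the *flow* and value

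$$m_t=\mu_t\otimes\pi_t,\qquad \mu_{t+1}=\bar P(m_t),\qquad V_\infty(\pi)=\sum_{t\ge0}\gamma^t\bar g(m_t).$$

Define $\mathcal A_\infty$ and $V^*_\infty(\zeta)$ from $V_\infty$ as above.

A *plan* is a policy that ignores its distribution argument. Every policy has the same flow as the plan $\sigma_t=\pi_t(\cdot,\mu_t)$, so $\mathcal A_\infty$ is the set of values of plans. Plans form a compact space in the product topology. Under Assumption 1 below, $V_\infty$ is continuous on it.

The error $\Delta_N$ is the infimum of all $\delta>0$ such that, for every $\zeta$,

$$V_N^*(\zeta)\le V_\infty^*(\zeta+\delta)+\delta\quad\text{and}\quad V_\infty^*(\zeta)\le V_N^*(\zeta+\delta)+\delta.\tag{1}$$

It is at most the Hausdorff distance $d_H(\mathcal A_N,\mathcal A_\infty)$.

## 4 Main Result: The Exact Error up to the Critical Gain

We use the assumptions of MAU, with payoffs normalized.

**Assumption 1.** We have $\|g\|\le1$. For each $(x,u)$, the map $g$ is $1$-Lipschitz and $P$ is $L_P$-Lipschitz with respect to $|\mu-\mu'|+|\nu-\nu'|$, where $L_P\ge0$.

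**Assumption 2.** The admissible policies are all those with $|\pi_t(x,\mu)-\pi_t(x,\mu')|\le L|\mu-\mu'|$ for all $t,x,\mu,\mu'$.

Put $S_0=1+2L_P$. The notation $a\lesssim b$ means $a\le Kb$ with $K$ depending only on $\gamma$ and $L_P$. The sandwich argument in Section 5 of MAU gives

$$\Delta_N\lesssim\frac1{1-\rho}\sqrt{\frac dN}\qquad(\rho<1).\tag{2}$$

**Remark (the budget shift in (1) is needed).** Lemma 1 of MAU goes on to bound $V_N^*(0)-V_\infty^*(-\varepsilon)$ for a small tightening $\varepsilon$, using concavity of $V_N^*$. That step fails for shared policies.

Take one state, $\mathcal U=\{0,1\}$, $\gamma=1/4$, $r=1-u$ and $c=\frac14+u(1-2\nu(1))$. Both $L$ and $L_P$ can be arbitrarily small. Always playing $1$ costs $-1$, so Slater's condition holds. Playing $0$ once and $1$ thereafter shows that $V_N^*(0)\ge1$.

A flow with $\nu_0(1)=s$ costs at least $s(1-2s)$. A negative cost therefore forces $s>1/2$, and hence reward at most $5/6$. So $V_N^*(0)-V_\infty^*(-\varepsilon)\ge1/6$ for all $N$ and all $\varepsilon>0$. Bound (2) is unaffected, and allowing the shift only strengthens our lower bounds.

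**Theorem 1.** *Let $\gamma S_0<1$, $\rho\le1$ and $N\ge3$. With $1/0=\infty$, put*

$$H=\min\Big\{\frac1{1-\rho},\ \log N\Big\}.$$

*(a) Under Assumptions 1 and 2,*

$$\Delta_N\le d_H(\mathcal A_N,\mathcal A_\infty)\lesssim\sqrt{\frac{d+\log H}{N}}.$$

*(b) For every such $\gamma,L_P,L,N$ there are a model satisfying these assumptions, with at most six states and four actions, and an initial state for which*

$$\Delta_N\gtrsim\sqrt{\frac{1+\log H}{N}}.$$

*The gap occurs at a budget $\zeta\ge0$, and Slater's condition holds: some policy has $-V_N^C\gtrsim1$.*

Part (a) improves (2) as the gain approaches its critical value, and it remains valid at that value. Part (b) shows that the resulting dependence on $N$ and $1-\rho$ is optimal. In particular, the rate $N^{-1/2}$ already fails at $\rho=1$, by exactly the factor $\sqrt{\log\log N}$.

## 5 Proof of Theorem 1

Adding and subtracting terms gives, for $m,m'$ with state marginals $\mu,\mu'$,

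$$\|\bar g(m)-\bar g(m')\|\le3|m-m'|,\qquad|\bar P(m)-\bar P(m')|\le(1+L_P)|m-m'|+L_P|\mu-\mu'|.\tag{3}$$

Similarly, $|\mu\otimes\pi_t-\mu'\otimes\pi_t|\le(1+L)|\mu-\mu'|$. Thus $\mu\mapsto\bar P(\mu\otimes\pi_t)$ is $S$-Lipschitz, and it is $S_0$-Lipschitz for a plan.

### 5.1 The Upper Bound

A *path* is any sequence $m=(m_t)$ in $\mathcal P(\mathcal X\times\mathcal U)$ whose state marginals $\mu_t$ start at the initial distribution. Its payoff and its defect are

$$Y(m)=\sum_{t\ge0}\gamma^t\bar g(m_t),\qquad D(m)=\sum_{t\ge1}\gamma^t|\mu_t-\bar P(m_{t-1})|.$$

Running $\pi$ with $N$ agents produces the random path $\hat m_t=\mu_t^N\otimes\pi_t$. Put $\xi_t=\mu_t^N-\bar P(\hat m_{t-1})$. We need three lemmas, proved in Appendices A–C.

**Lemma 1.** *For any policy, of any gain, $\|V_N(\pi)-\mathbb EY(\hat m)\|\le\sqrt{d/N}/(1-\gamma)$. Conditionally on $\boldsymbol x_{t-1}$, the $L^k$ norm of $|\xi_t|$ is at most $K(1+L_P)\sqrt{(d+k)/N}$ for all $k\ge1$, with $K$ absolute.*

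**Lemma 2.** *Let $\gamma S_0<1$, and write a path as $m_t=\mu_t\otimes\sigma_t$ with $\sigma$ a plan. Then $\|Y(m)-V_\infty(\sigma)\|\le3D(m)/(1-\gamma S_0)$.*

**Lemma 3.** *Let $\gamma S_0<1$ and fix a path $m^\infty$. Let $\mathcal T(w)$ be the set of paths with $D(m)\le w$ and $\sup_t\gamma^t|m_t-m_t^\infty|\le w$. Every point of the closed convex hull of $Y(\mathcal T(w))$ is at distance $\lesssim w$ from $\mathcal A_\infty$.*

Let $W=D(\hat m)=\sum_{t\ge1}\gamma^t|\xi_t|$. By Lemma 1 and Minkowski's inequality,

$$\|W\|_k\lesssim\sqrt{(d+k)/N}.\tag{4}$$

For a plan $\sigma$, Lemmas 1 and 2 give $\|V_N(\sigma)-V_\infty(\sigma)\|\lesssim\sqrt{d/N}$. Hence every point of $\mathcal A_\infty$ is this close to $\mathcal A_N$.

The same lemmas place every $V_N(\pi)$, at any gain, within $O(\sqrt{d/N})$ of the *convex hull* of $\mathcal A_\infty$. This is why the gain is irrelevant without a constraint. We must get close to $\mathcal A_\infty$ itself.

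Let $\pi$ be admissible, with flow $m^\infty$. Iterating the $S$-Lipschitz bound gives

$$\gamma^t|\hat m_t-m_t^\infty|\le(1+L)\sum_{s=1}^t\rho^{t-s}\gamma^s|\xi_s|\le(1+L)W.\tag{5}$$

Note that $1+L\le1/\gamma$. We may sum the first bound in (5) over all $t$. Alternatively, we may sum the second up to $t=\lceil\log_{1/\gamma}N\rceil$ and bound the tail trivially. The better of the two gives

$$\|Y(\hat m)-Y(m^\infty)\|\lesssim HW+1/N.$$

Take $k=2+2\log H$ and $\mathcal G=\{W\le e\|W\|_k\}$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le e^{-k}\le H^{-2}$. Let $\tilde m$ equal $\hat m$ on $\mathcal G$ and $m^\infty$ otherwise. By Cauchy–Schwarz,

$$\mathbb E\|Y(\hat m)-Y(\tilde m)\|\lesssim H\|W\|_2\,\mathbb P(\mathcal G^c)^{1/2}+1/N\lesssim\sqrt{d/N}.$$

By (5), $\tilde m$ always lies in $\mathcal T(w)$ with $w=(1+L)e\|W\|_k$. Lemma 3 therefore applies to $\mathbb EY(\tilde m)$. Together with (4) and Lemma 1, this proves (a). ∎

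### 5.2 An Amplifier

All our main examples share one transition law. The states are $\{+,-,0,\mathrm{start},\mathrm{heads},\mathrm{tails}\}$ and the actions are $\{+,-,0,\mathrm{toss}\}$. For a state distribution $\mu$ write

$$p=\mu(+),\quad q=\mu(-),\quad y=p-q,\quad z=p+q,\quad\theta=\tfrac12\big(\mu(\mathrm{heads})-\mu(\mathrm{tails})\big).$$

For $a,b\ge0$, let $\langle a,b\rangle$ be the distribution giving mass $\min\{a,\frac12\}$ to $+$, mass $\min\{b,\frac12\}$ to $-$, and the rest to $0$.

The states $\pm$ are absorbing. From any other state, the next state has a law $Q(u,\mu,\nu)$ defined as follows:

- action $\pm$ leads to state $\pm$;
- action toss leads to heads or tails with equal probability;
- action $0$ leads to $\langle L_P(p+\nu(+)),\,L_P(q+\nu(-))\rangle$.

The stationary *reference policy* $\pi^\circ$ plays $\pm$ in state $\pm$, and toss in state start. It plays $\langle L\theta_+,L\theta_-\rangle$ in heads and tails, and $\langle Lp,Lq\rangle$ in state $0$. The imbalance of the tosses thus seeds one of two competing epidemics.

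Let $F(\mu)=\bar P(\mu\otimes\pi^\circ)$, and let $\nu^\circ(\mu)$ be the action marginal of $\mu\otimes\pi^\circ$. We measure departures from $\pi^\circ$ by

$$\phi(x,u,\mu,\nu)=|\nu-\nu^\circ(\mu)|+2\cdot\mathbf 1\{x\in\{+,-\},\ u\ne x\},$$

whose $m$-average is written $\bar\phi(m)$. The next lemma is proved in Appendix D.

**Lemma 4.** *Let $L>0$ and $z_0=(S-1)/(4S^2)$. The law $P$ is $L_P$-Lipschitz and $\pi^\circ$ is admissible. Moreover:*

1. *If $\mu$ is supported on $\{+,-,0\}$ and $S^jz\le z_0$, then $F^j$ multiplies $p$ and $q$ by a common factor in $[S^j/2,S^j]$.*
2. *If $\mu$ is supported on $\{+,-,\mathrm{heads},\mathrm{tails}\}$, $\theta\ge0$ and $z+\theta\le z_0$, then $F(\mu)$ is supported on $\{+,-,0\}$. Its masses at $+$ and $-$ are $\alpha_1p+\alpha_2\theta$ and $\alpha_1q$, for some $\alpha_1\in[1,S]$ and $\alpha_2\in[L/2,S]$.*
3. *For every $m$ with state marginal $\mu$, we have $|\bar P(m)-F(\mu)|\le S\bar\phi(m)$.*
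4. *Let $N$ agents follow $\pi^\circ$, with at least half initially at start and the rest at $\pm$. For $N^{-1/2}\le b\le1/8$, the event $\mathcal E_b=\{b\le\theta(\mu_1^N)\le2b\}$ has probability at least $\frac13e^{-32Nb^2}$. For $t\ge1$ and an absolute constant $K$,*

$$\mathbb E\big[\,|\mu_t^N-F^{t-1}(\mu_1^N)|\ \big|\ \boldsymbol x_1\big]\le\frac{KS^t}{(S-1)\sqrt N}.\tag{6}$$

### 5.3 The Lower Bound

Let $H_0$ be a sufficiently large constant depending on $\gamma$ and $L_P$.

Suppose first that $H<H_0$. Let all agents begin at start, and let every transition be a fair toss. Take $r=2|\theta|$ and $c=-1$. The mean-field reward is $0$. The $N$-agent reward is at least $\gamma/\sqrt{3N}$, by the inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$. This proves (b) in this case.

Now let $H\ge H_0$. Then $\rho\ge1-1/H$ and $N\ge e^H$. Since $\gamma S_0<1$, the numbers $L$, $S-1$ and $z_0$ are bounded below by positive constants. Also $S\le1/\gamma$.

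**The instance.** Put

$$J=\Big\lfloor\frac{H}{4\max\{1,\log(1/\gamma)\}}\Big\rfloor,\qquad b=\frac18\sqrt{\frac{\log H}{N}}.$$

Then $S^J\le N^{1/4}$ and $\rho^{J+2}\ge1/2$. Let $\kappa$ and $\omega$ be $Lb/(4S)$ and $z_0/(3S^{J+1})$, each rounded down to a multiple of $1/N$. We have $b\le\sqrt{\log\log N/N}$ and $\omega\gtrsim N^{-1/4}$. For large $H_0$, therefore,

$$\kappa\gtrsim\sqrt{\frac{\log H}{N}},\qquad\omega\ge\frac{z_0}{6S^{J+1}},\qquad\kappa+2b\le\omega.$$

Use the amplifier with initial masses $p=\omega$ and $q=\omega+\kappa$, and all other agents at start. Let $z_1=z_0/(12S)$ and $\Lambda=4S^2$, and set

$$h(\mu)=\big(\min\{y,\,z_1-z\}\big)_+,\qquad r=h-(\Lambda+1)\phi,\qquad c=h-\phi.$$

The function $h$ is $1$-Lipschitz. It is positive only if $+$ overcomes its handicap $\kappa$ before $z$ reaches $z_1$.

Dividing $(r,c)$ by a constant enforces Assumption 1 and divides $\Delta_N$ by that constant, so we ignore the normalization. Always playing $-$ keeps $h=0$ and gives $\phi\ge1$ at time $0$. This policy has $V_N^C\le-1$, which is Slater's condition.

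**The mean-field planner must pay for the handicap.** Let $\mu_t^\circ=F^t(\mu_0)$. Since $\theta(\mu_1^\circ)=0$, Lemma 4(2) gives $y(\mu_2^\circ)\le-\kappa$ and $2\omega\le z(\mu_2^\circ)\le3S\omega$. By Lemma 4(1),

$$y(\mu_t^\circ)\le-\tfrac12S^{t-2}\kappa\quad(0\le t\le J+2),\qquad z(\mu_{J+2}^\circ)\ge S^J\omega.$$

Consider any flow $(m_t)$, and put $\Phi=\sum_t\gamma^t\bar\phi(m_t)$. For $t\le J+2$, Lemma 4(3) gives

$$|\mu_t-\mu_t^\circ|\le\sum_{s<t}S^{t-s}\bar\phi(m_s)=S^t\sum_{s<t}\rho^{-s}\gamma^s\bar\phi(m_s)\le2S^t\Phi.$$

Suppose that $\Lambda\Phi<\kappa$. The last bound is then below $\frac12S^{t-2}\kappa$. Hence $y(\mu_t)<0$ for $t\le J+2$, and $z(\mu_{J+2})\ge S^J\omega/2\ge z_1$. As $z$ never decreases, $h$ vanishes at all times, and $V_\infty^R\le0$.

If instead $\Lambda\Phi\ge\kappa$, then $V_\infty^R=V_\infty^C-\Lambda\Phi\le V_\infty^C-\kappa$. The two cases give

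$$V_\infty^*(\zeta)\le(\zeta-\kappa)_+\qquad\text{for all }\zeta.\tag{7}$$

**The finite population sometimes overcomes it for free.** Run $\pi^\circ$ with $N$ agents. The event $\mathcal E_b$ has probability at least $1/(3\sqrt H)$. On it, Lemma 4(2) shows that $F(\mu_1^N)$ has $y\ge Lb/2-S\kappa\ge\kappa$ and $z\le3S\omega$.

For $0\le j\le J/2$, Lemma 4(1) then shows that $F^{j+1}(\mu_1^N)$ satisfies

$$\tfrac12S^j\kappa\le y\le z\le z_0S^{-J/2}\le\tfrac12z_1.$$

So $h\ge\frac12S^j\kappa$ at this distribution. At $t=j+2$ the error in (6) is $\lesssim S^j/\sqrt N$, which is at most $\frac14S^j\kappa$ for large $H_0$. Since $J\gtrsim H$,

$$A:=\mathbb E\sum_t\gamma^th(\mu_t^N)\ \ge\ \frac1{3\sqrt H}\sum_{0\le j\le J/2}\frac{\gamma^2\rho^j\kappa}{4}\ \ge\ \frac{\gamma^2J}{48\sqrt H}\,\kappa\ \ge\ \kappa.$$

Under $\pi^\circ$ the indicator in $\phi$ vanishes, and $\mathbb E|\nu_t^N-\nu^\circ(\mu_t^N)|\le2/\sqrt N$. The expected discounted sum of $(\Lambda+1)\phi$ is thus at most $\kappa/2$ for large $H_0$. Hence $V_N^C(\pi^\circ)\le A$ and $V_N^R(\pi^\circ)\ge A-\kappa/2$.

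If $\delta$ satisfies (1), then taking $\zeta=A$ and using (7) gives

$$A-\kappa/2\le V_N^*(A)\le A-\kappa+2\delta.$$

Therefore $\Delta_N\ge\kappa/4$, which proves (b). ∎

For $\rho=1$ and large $N$, this model does not depend on $N$. Only the initial state and the budget do.

The amplifier also shows that splicing cannot be replaced by a policy-by-policy comparison. Put all agents at start and take $r=p$, so that $V_\infty^R(\pi^\circ)=0$. Let $b=a/\sqrt N$ with $a$ a large constant. For large $H$, Lemma 4 gives $\mathbb E[p(\mu_{j+2}^N)\mid\boldsymbol x_1]\ge S^jLb/8$ on $\mathcal E_b$ for all $j\le J$. Hence $V_N^R(\pi^\circ)\gtrsim H/\sqrt N$.

## 6 Degradation of the Error Above the Critical Gain

When $\rho>1$, feedback enlarges a fluctuation faster than discounting shrinks it. Define the *majority model* to be the amplifier with all agents initially at start and

$$r=(p-\tfrac12)_+-\tfrac12(q-\tfrac12)_+,\qquad c=\tfrac12(p-\tfrac12)_+-(q-\tfrac12)_+.$$

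This is the utility of Section 1. Because $\pm$ are absorbing, at most one of them ever holds a majority. Every flow therefore has $V_\infty^R\le2(V_\infty^C)_+$, so

$$V_\infty^*(\delta)\le2\delta\quad(\delta\ge0),\qquad\text{and hence}\qquad\Delta_N\ge V_N^*(0)/3.\tag{8}$$

**Theorem 2.** *Let $\gamma S_0<1<\rho$, and put $\beta=\log(1/\gamma)/(2\log S)<1/2$. Under Assumptions 1 and 2,*

$$\Delta_N\le d_H(\mathcal A_N,\mathcal A_\infty)\lesssim\sqrt{d/N}+N^{-\beta}.$$

*In the majority model, $\Delta_N\gtrsim N^{-\beta}$ for all large $N$. Here the constants may also depend on $L$.*

The proof is in Appendix E.

Theorems 1 and 2 show that the hypothesis of MAU is exact. For given $\gamma$, $L_P$ and $L>0$, a uniform bound $\Delta_N=O(\sqrt{d/N})$ holds if and only if $\rho<1$. This includes the case $\gamma S_0\ge1$, since one may then use models with a smaller $L_P$ for which $\gamma S_0<1<\rho$.

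## 7 The Limit of CMARL When the Gain Grows with $N$

We now fix a model, with any $\gamma$ and $L_P$, and let the gain $L_N$ vary with $N$. Assume that $\mu_0^N\to\mu_0$, and compute mean-field values from $\mu_0$.

For an integer $\tau\ge0$, let $\mathcal A^{[\tau]}$ consist of all convex combinations $\sum_k\lambda_kV_\infty(\sigma^k)$ of plans that agree at all times $t<\tau$. This is CMFC with a public coin revealed at time $\tau$. Three plans suffice by Carathéodory's theorem, so $\mathcal A^{[\tau]}$ is compact. Moreover,

$$\operatorname{conv}\mathcal A_\infty=\mathcal A^{[0]}\supseteq\mathcal A^{[1]}\supseteq\cdots\supseteq\mathcal A_\infty,\qquad d_H(\mathcal A^{[\tau]},\mathcal A_\infty)\le\frac{2\gamma^\tau}{1-\gamma}.\tag{9}$$

**Assumption 3.** The law $P$ does not depend on $\nu$. Along the flow of any plan with strictly positive action probabilities, at each time $t$ there are $x,u,u'$ with $\mu_t(x)>0$ and $P(x,u,\mu_t)\ne P(x,u',\mu_t)$.

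The second condition asks only that actions have some effect on the next state.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $L=L_N$.*

*(a) If $\log(1+L_N)=o(\log N)$, then $d_H(\mathcal A_N,\mathcal A_\infty)\to0$.*

*(b) Suppose that Assumption 3 holds and that, for an integer $\tau\ge1$,*

$$L_N^{\tau-1}/\sqrt N\to0\qquad\text{and}\qquad L_N^{\tau}/\sqrt N\to\infty.$$

*Then $d_H(\mathcal A_N,\mathcal A^{[\tau]})\to0$. If Assumption 2 is dropped altogether, the limit is $\mathcal A^{[1]}$.*

*(c) In the majority model with $L_P=0$, under the scaling in (b),*

$$V_N^*(0)\to\frac{\gamma^{\tau+1}}{4(1-\gamma)},\qquad\text{whereas}\qquad V_\infty^*(0)=0.$$

*In this model, $\Delta_N\to0$ only if $\log(1+L_N)=o(\log N)$.*

The proof is in Appendix F.

For $L_N=N^a$ with $1/(2a)$ not an integer, the coin arrives at time $\lceil1/(2a)\rceil$. The limiting value is thus a step function of $a$. Part (c) shows that all the steps can be distinct, even when the agents' transitions do not interact.

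## 8 Conclusions

A constraint makes public randomness valuable, and the gain determines how fast a finite population can produce it. This gives the exact worst-case error of CMFC below, at and above the critical gain, and a different limit at polynomial gain.

Our rates are sharp in $N$ for alphabets of fixed size, and Theorem 1 is also sharp in $1-\rho$. We have not optimized the dependence on $\gamma$ and $L_P$. At the boundary scalings $L_N\asymp N^{1/(2\tau)}$, monotonicity in the gain places the limit points between $\mathcal A^{[\tau+1]}$ and $\mathcal A^{[\tau]}$ under Assumption 3. We leave their identification open.

## Appendix A. Proof of Lemma 1

Let $Z_1,\dots,Z_N$ be independent random probability vectors of length $n\le d$. Put $X=|N^{-1}\sum_i(Z_i-\mathbb EZ_i)|$. The coordinate variances of the average sum to at most $1/N$, so $\mathbb EX\le\sqrt{n/N}$. Changing one $Z_i$ changes $X$ by at most $2/N$. McDiarmid's inequality gives $\mathbb P(X>\mathbb EX+s)\le e^{-Ns^2/2}$, and therefore

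$$\|X\|_k\le K\sqrt{(d+k)/N}.\tag{10}$$

Condition on $\boldsymbol x_t$, and let $\hat\nu$ be the action marginal of $\hat m_t$. Then $|\nu_t^N-\hat\nu|$ is a variable of this form. Replacing $\nu_t^N$ by $\hat\nu$ changes the average stage payoff by at most $|\nu_t^N-\hat\nu|$, and makes its conditional mean equal to $\bar g(\hat m_t)$. This proves the first claim.

Next, let $P_i=P(x_t^i,u_t^i,\mu_t^N,\nu_t^N)$ and $\hat P_i=P(x_t^i,u_t^i,\mu_t^N,\hat\nu)$. Then

$$\xi_{t+1}=\frac1N\sum_i(\delta_{x_{t+1}^i}-P_i)+\frac1N\sum_i(P_i-\hat P_i)+\frac1N\sum_i\big(\hat P_i-\mathbb E[\hat P_i\mid\boldsymbol x_t]\big).$$

Bound (10) applies to the first sum given the actions, and to the third sum given $\boldsymbol x_t$. The second sum has norm at most $L_P|\nu_t^N-\hat\nu|$, to which (10) also applies. ∎

## Appendix B. Proof of Lemma 2

Let $\mu_t^\sigma$ be the flow of $\sigma$. The one-step map of a plan is $S_0$-Lipschitz, so

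$$|\mu_t-\mu_t^\sigma|\le\sum_{s=1}^tS_0^{t-s}|\mu_s-\bar P(m_{s-1})|.$$

Multiply by $3\gamma^t$, sum over $t$, and use (3). ∎

## Appendix C. Proof of Lemma 3

We use the following theorem of Stromquist and Woodall (1985). *Given $n$ nonatomic Borel probability measures on $[0,1]$ and $\lambda\in[0,1]$, some union of at most $n$ intervals has measure $\lambda$ under each of them.* By a change of variable, the same holds on $[0,\infty)$.

Take $m,m'\in\mathcal T(w)$ and $\lambda\in[0,1]$. Define $f:[0,\infty)\to\mathbb R^2$ by

$$f(s)=\gamma^t\big(\bar g(m_t)-\bar g(m_t')\big)\qquad\text{for }s\in[t,t+1).$$

This function is integrable, and $\|f(s)\|\le6w$ by (3). Apply the theorem to the normalized positive and negative parts of its two coordinates, omitting any that vanish. We obtain a union $I$ of at most four intervals with $\int_If=\lambda\int f$.

Let $m''_t=m_t$ if $t\in I$, and $m''_t=m'_t$ otherwise. Then

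$$Y(m'')-\lambda Y(m)-(1-\lambda)Y(m')=\sum_t\int_t^{t+1}\big(\mathbf 1_I(t)-\mathbf 1_I(s)\big)f(s)\,ds.$$

A term vanishes unless $[t,t+1)$ contains one of the at most eight endpoints of $I$. The sum therefore has norm at most $48w$.

The path $m''$ switches between $m$ and $m'$ at most eight times. A switch at time $t$ adds at most $\gamma^t|m_t-m_t'|\le2w$ to the defect. Hence $D(m'')\le D(m)+D(m')+16w$, and $m''\in\mathcal T(18w)$.

A point of the convex hull of $Y(\mathcal T(w))\subset\mathbb R^2$ is a combination of three points. Splicing twice gives a path in $\mathcal T(18^2w)$ whose payoff is within $48(1+18)w$ of it. Apply Lemma 2 to this path, and pass to the closure. ∎

## Appendix D. Proof of Lemma 4

From the definition,

$$|\langle a,b\rangle-\langle a',b'\rangle|\le2\max\{(a-a')_++(b-b')_+,\ (a'-a)_++(b'-b)_+\}.$$

Also $(p-p')_++(q-q')_+\le\frac12|\mu-\mu'|$, and likewise for $\nu$. Finally,

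$$|\theta_+-\theta'_+|+|\theta_--\theta'_-|=|\theta-\theta'|\le\tfrac12|\mu-\mu'|.$$

These inequalities give both Lipschitz claims. Since $Sz_0\le1/4$, no truncation at $\frac12$ occurs in parts 1 and 2.

**Part 1.** Here $\nu(+)=p(1+L(1-z))$, the same formula holds for $\nu(-)$ with $q$, and $\nu(0)=(1-z)(1-Lz)$. So $F$ keeps the support in $\{+,-,0\}$ and multiplies both $p$ and $q$ by

$$\psi(z)=1+L(1-z)+L_P(1-z)(1-Lz)\big(2+L(1-z)\big).$$

We have $S\ge\psi(z)\ge S(1-z)^2(1-Lz)\ge S(1-2Sz)$. After $i$ steps the total mass at $\pm$ is at most $S^iz$. The product of $j$ factors is therefore at least

$$S^j\Big(1-2S\sum_{i<j}S^iz\Big)\ge S^j\Big(1-\frac{2Sz_0}{S-1}\Big)\ge\frac{S^j}2.$$

**Part 2.** Here $\nu(+)=p+(1-z)L\theta$ and $\nu(-)=q$. The claim holds with $\alpha_1=1+2L_P\nu(0)$ and $\alpha_2=(1-z)L(1+L_P\nu(0))$.

**Part 3.** The distribution $\bar P(m)$ is within $2m\{x\in\{+,-\},u\ne x\}$ of $\sum_u\nu(u)Q(u,\mu,\nu)$. The latter is $(1+L_P)$-Lipschitz in $\nu$, and it equals $F(\mu)$ at $\nu=\nu^\circ(\mu)$.

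**Part 4.** Since $F$ is $S$-Lipschitz, the difference in (6) is at most $\sum_{s=2}^tS^{t-s}|\xi_s|$. Lemma 1 then gives (6).

If $n\in[N/2,N]$ agents toss and $k$ obtain heads, then $\theta=(k-n/2)/N$. The standard entropy bound for binomial coefficients gives

$$2^{-n}\binom nk\ge\frac{e^{-n\,\mathrm{KL}(k/n\,\|\,1/2)}}{\sqrt{2n}}\ge\frac{e^{-4(k-n/2)^2/n}}{\sqrt{2n}}.$$

The event $\mathcal E_b$ contains at least $\lfloor Nb\rfloor\ge\sqrt N/2$ values of $k$, all at most $n$. Each has probability at least $e^{-32Nb^2}/\sqrt{2N}$. ∎

## Appendix E. Proof of Theorem 2

**Upper bound.** Section 5.1 shows that $\mathcal A_\infty$ lies within $O(\sqrt{d/N})$ of $\mathcal A_N$. In the other direction, Lemmas 1 and 2 give

$$\operatorname{dist}(V_N(\pi),\mathcal A_\infty)\lesssim\sqrt{d/N}+\mathbb E\|Y(\hat m)-\mathbb EY(\hat m)\|.$$

Give $\mathcal X^N$ the normalized Hamming metric. From two joint states at distance $\eta$, couple each agent's action and then its transition optimally. The expected fraction of differing state–action pairs is at most $(1+L)\eta$. The expected distance after the transition is at most $(1+L_P)(1+L)\eta+L_P\eta=S\eta$.

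Let $f$ be a coordinate of $\bar g(\hat m_t)$. By this coupling, $\mathbb E[f\mid\boldsymbol x_s]$ is $6(1+L)S^{t-s}$-Lipschitz in $\boldsymbol x_s$.

An $\ell$-Lipschitz function of $\boldsymbol x_s$ has variance $\lesssim\ell^2/N$ given $\boldsymbol x_{s-1}$. To see this, apply the Efron–Stein inequality twice. Given the actions, changing one next state changes the function by at most $\ell/N$. Changing one action changes its conditional mean by at most $(1+L_P)\ell/N$.

Summing martingale increments gives $\operatorname{Var}f\lesssim S^{2t}/N$. Thus

$$\mathbb E\|Y(\hat m)-\mathbb EY(\hat m)\|\lesssim\sum_t\gamma^t\min\{1,S^t/\sqrt N\}\lesssim N^{-\beta}.$$

The last step splits the sum at $S^t=\sqrt N$ into two geometric series.

**Lower bound.** Run $\pi^\circ$ in the majority model, and put $A=\mathbb E\sum_t\gamma^t(p(\mu_t^N)-\frac12)_+$. The symmetry between $+$ and $-$ gives $V_N(\pi^\circ)=(A/2,-A/2)$. By (8), $\Delta_N\ge A/6$.

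Let $b=a/\sqrt N$, with a constant $a\ge1$ to be chosen. Let $j$ be the largest integer with $2S^{j+1}b\le z_0$, which is nonnegative for large $N$. On $\mathcal E_b$, parts 1 and 2 of Lemma 4 show that $F^{j+1}(\mu_1^N)$ is supported on $\{+,0\}$ and has

$$p\ge S^jLb/4\ge Lz_0/(8S^2).$$

Each further step raises $p$ by at least $(1-p)\min\{Lp,\frac12\}$. So $p\ge7/8$ after $j_0$ more steps, where $j_0$ depends on neither $a$ nor $N$.

At $t=j+j_0+2$ the error in (6) is $\lesssim1/a$. Fix $a$ so that it is at most $1/8$. Then $A\ge\frac14\gamma^t\,\mathbb P(\mathcal E_b)$. Since $\mathbb P(\mathcal E_b)\ge\frac13e^{-32a^2}$ and $S^t\lesssim\sqrt N$, we get $A\gtrsim N^{-\beta}$. ∎

## Appendix F. Proof of Theorem 3

Write $L=L_N$.

### F.1 No Coin Is Available Before Time $\tau$

Suppose that $(1+L)^{\tau-1}=o(\sqrt N)$. Given a policy $\pi$, define the random plan $\hat\sigma_t=\pi_t(\cdot,\mu_t^N)$. At time $t$, its flow from $\mu_0$ differs from $\mu_t^N$ by at most

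$$S_0^t|\mu_0^N-\mu_0|+\sum_{s=1}^tS_0^{t-s}|\xi_s|.$$

Truncating the horizon and using Lemma 1 gives, uniformly in $\pi$,

$$V_N(\pi)=\mathbb EV_\infty(\hat\sigma)+o(1).\tag{11}$$

Let $\sigma_t=\pi_t(\cdot,\mu_t^\infty)$, where $\mu^\infty$ is the flow of $\pi$ from $\mu_0^N$. For $t<\tau$,

$$\mathbb E\max_x|\hat\sigma_t(x)-\sigma_t(x)|\le L\sum_{s=1}^tS^{t-s}\,\mathbb E|\xi_s|=O\big((1+L)^t/\sqrt N\big)=o(1).$$

The map $V_\infty$ is uniformly continuous on plans. In (11) we may therefore replace the first $\tau$ rules of $\hat\sigma$ by the deterministic rules $\sigma_t$. The resulting expectation lies in $\mathcal A^{[\tau]}$. Hence $\mathcal A_N$ lies within $o(1)$ of $\mathcal A^{[\tau]}$.

For $\tau=1$ we have $\hat\sigma_0=\sigma_0$, so no bound on the gain is needed.

Under the hypothesis of (a), this argument applies for every $\tau$. Now (9) gives one inclusion, and (11) applied to plans gives the other. This proves (a).

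### F.2 Any Coin Can Be Produced at Time $\tau$

Assume the hypotheses of (b), so that $L\to\infty$. By compactness of $\mathcal A^{[\tau]}$, it suffices to approximate one point $\sum_{k=1}^3\lambda_kV_\infty(\sigma^k)$. Fix a horizon $T>\tau$.

**Preparation.** After an arbitrarily small perturbation, we may assume that all weights and action probabilities are positive, with the plans still agreeing before $\tau$.

We may also assume that the three flows $\mu_t^k$ are pairwise distinct for $\tau<t\le T$. Indeed, by Assumption 3 the map $\sigma_t\mapsto\bar P(\mu_t^k\otimes\sigma_t)$ is affine and nonconstant. Arbitrarily small successive perturbations at $t=\tau,\dots,T-1$ therefore separate the flows.

Let $\sigma_t$ for $t<\tau$ be the common rules. For $t\le\tau$, let $\mu_t$ and $\tilde\mu_t$ be their flows from $\mu_0$ and from $\mu_0^N$. Then $\tilde\mu_t\to\mu_t$. For each $t<\tau$, choose $x_t,u_t,u_t'$ and a state $v_{t+1}$ such that

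$$e_t:=\mu_t(x_t)\big[P(x_t,u_t,\mu_t)-P(x_t,u_t',\mu_t)\big](v_{t+1})>0.$$

For $1\le t\le\tau$, define the signal and its scale by

$$s_t=\mu_t^N(v_t)-\tilde\mu_t(v_t),\qquad a_t=L^{t-1}/\sqrt N.$$

The hypotheses say that $a_\tau\to0$ and $La_\tau\to\infty$.

**Time $0$.** Play $\sigma_0$. The next states are independent, because $P$ ignores $\nu$. An agent in state $x_0$ reaches $v_1$ with limiting probability strictly between $0$ and $1$, since $\sigma_0$ is positive and $e_0>0$. By the central limit theorem, $\sqrt Ns_1$ converges in law to a nondegenerate centered Gaussian.

**Times $1\le t<\tau$.** Play $\sigma_t$, except that in state $x_t$ play

$$\sigma_t(x_t)+\operatorname{clip}(Ls_t)\,(\delta_{u_t}-\delta_{u_t'}).$$

Here clip truncates to a fixed interval around $0$, small enough to keep all probabilities nonnegative. One coordinate of $\mu$ changes by at most $\frac12|\mu-\mu'|$, so this rule is admissible.

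We claim that for $1\le t\le\tau$,

$$|\mu_t^N-\tilde\mu_t|=O_{\mathbb P}(a_t),\qquad s_t/a_t=e_1\cdots e_{t-1}\sqrt Ns_1+o_{\mathbb P}(1).$$

This holds for $t=1$. Suppose it holds for some $t<\tau$. Then $Ls_t\to0$ in probability, so the truncation is inactive with probability tending to $1$. On that event,

$$\begin{aligned}\mu_{t+1}^N-\tilde\mu_{t+1}={}&\xi_{t+1}+\big[\bar P(\mu_t^N\otimes\sigma_t)-\bar P(\tilde\mu_t\otimes\sigma_t)\big]\\&+Ls_t\,\mu_t^N(x_t)\big[P(x_t,u_t,\mu_t^N)-P(x_t,u_t',\mu_t^N)\big].\end{aligned}$$

The first line on the right is $O_{\mathbb P}(a_t)=o_{\mathbb P}(a_{t+1})$. The second is $O_{\mathbb P}(a_{t+1})$, and its coordinate at $v_{t+1}$ is $Ls_t(e_t+o_{\mathbb P}(1))$. This proves the claim.

**Time $\tau$.** By the claim, $s_\tau/a_\tau$ has a nondegenerate Gaussian limit. Partition $\mathbb R$ into intervals $I_1,I_2,I_3$ with limiting probabilities $\lambda_1,\lambda_2,\lambda_3$.

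Play $\sigma_\tau^k$ when $s_\tau\in a_\tau I_k$, interpolating linearly on windows of length $1/L$ at the two boundaries. Since $La_\tau\to\infty$, the windows are eventually disjoint, and the rule is then admissible. For the same reason, $s_\tau$ falls in a window with vanishing probability.

**Times $t>\tau$.** For $t\le T$, fix a Lipschitz rule that equals $\sigma_t^k$ on a neighborhood of $\mu_t^k$ for each $k$. Such a rule exists because the three points are distinct, and it is admissible for large $N$. After time $T$, use any plan.

Let $k_N$ be the index with $s_\tau\in a_\tau I_{k_N}$. Then $\mathbb P(k_N=k)\to\lambda_k$. Each $\xi_t$ tends to $0$ in probability. By induction, so does $\hat m_t-\mu_t^{k_N}\otimes\sigma_t^{k_N}$ for every $t\le T$. Lemma 1 now gives

$$\limsup_{N\to\infty}\Big\|V_N(\pi)-\sum_k\lambda_kV_\infty(\sigma^k)\Big\|\le\frac{2\gamma^{T+1}}{1-\gamma}.$$

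The horizon $T$ is arbitrary and the perturbations were arbitrarily small. Together with F.1 this proves (b), including the statement about unrestricted policies.

### F.3 The Majority Model

With $L_P=0$, Assumption 3 holds because a positive plan always leaves some mass outside $\{+,-\}$. Playing $0$ forever has value $(0,0)$, so (8) gives $V_\infty^*(0)=0$.

Put $v^\star=\gamma^{\tau+1}/(4(1-\gamma))$, and consider a point of $\mathcal A^{[\tau]}$ with cost at most $0$. Its plans share the distribution $\mu_\tau$. There are three cases.

- If $\mu_\tau(+)>\frac12$, every plan has positive cost, which is impossible.
- If $\mu_\tau(-)>\frac12$, the reward is at most $0$.
- Otherwise nothing accrues before time $\tau+1$. Since $r-c\le\frac14$, the reward is at most $v^\star$.

Conversely, play $0$ before time $\tau$. Then send everyone to $+$ with probability $\lambda$, and to $-$ otherwise. This gives the pair $v^\star(3\lambda-1,\,3\lambda-2)$. As $\lambda\uparrow2/3$, the cost stays negative and the reward tends to $v^\star$. By (b) and compactness, $V_N^*(0)\to v^\star$.

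Finally, suppose that $\log(1+L_N)$ is not $o(\log N)$. Then $L_N\ge N^a$ along a subsequence, for some $a>0$ with $1/(2a)$ not an integer. The value $V_N^*(0)$ is nondecreasing in the gain. So (8) gives $\limsup_N\Delta_N>0$. ∎
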